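# Multipliers for Individual Chance Constraints: Certificates of Stationarity and Sharp Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider problems in $n$ variables with one individual chance constraint, differentiable data and finitely many scenarios. Their stationarity conditions require a Lagrange multiplier for every admissible way of dropping active scenarios. We ask how many different multipliers are needed. Let $k\ge1$ be the unused violation probability divided by the smallest probability of an active scenario, rounded down. For fixed $n\ge2$, we prove that $O(k^{n-1}\ln^2(k+1))$ multipliers suffice, whatever the number of scenarios. If $n\ge3$ and the active constraints together satisfy the Mangasarian–Fromovitz constraint qualification, then $O(k^{n-2}\ln^2(k+1))$ suffice. Linear examples show that both exponents are best possible. Classical arguments give only the order $k^n$, which is attained for joint chance constraints. For convex problems with an affine random constraint, we also find the sharp exponent for the number of combinatorial Benders cuts needed to prove optimality.

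**Keywords** Chance constrained programming · Optimality conditions · Lagrange multipliers · Constraint qualifications · Benders cuts

**Mathematics Subject Classification** 90C15 · 90C46 · 52C35

## 1 Introduction

This paper concerns first-order conditions for chance constrained problems (CCP) with a finite distribution. Adam and Branda [1] derived such conditions from the Fréchet normal cone and related them to strong stationarity for complementarity constraints. The two notions differ in one respect. For complementarity constraints, strong stationarity is witnessed by a single multiplier [2]. The conditions of [1] ask for a multiplier for each minimal set of scenarios that keeps the chance constraint satisfied, and there may be exponentially many such sets. Since one multiplier can serve many of them, it is natural to ask how many multipliers are really needed.

We first review related work. Stationarity for joint chance constraints was studied in [3, 4], and for approximations of chance constraints in [5]. We are not aware of a study of the number of multipliers. Suppose that there are $n$ variables and that $k$ active scenarios may be dropped. The best bound we can extract from the literature is $\binom{k+n}{n}$, which follows from the set-pair inequality of Bollobás [6]. Counting bases of linear programs with at most $k$ violated constraints [7, 8] leads to the same order $k^n$. Helly theorems with tolerance [9, 10] and results on minimal positively $k$-spanning sets [11, 12] count the constraints in a subsystem that is robust to deletions. We count instead the representations of the gradient that prove this robustness. Their global counterparts are the cuts derived from infeasible subsystems [13], which were applied to CCP in [14].

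We show that $\binom{k+n}{n}$ is attained for joint chance constraints with two rows, but has the wrong order for the individual chance constraint of [1]. For fixed $n$ and $k\ge1$, the worst-case number of multipliers obeys the following bounds, where $C_n$ depends only on $n$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| $n\ge2$ | $\left(\frac{k}{2n-2}\right)^{n-1}$ | $C_nk^{n-1}\ln^2(k+1)$ |
| $n\ge3$, MFCQ | $\left(\frac{k}{2n-4}\right)^{n-2}$ | $C_nk^{n-2}\ln^2(k+1)$ |

Here MFCQ is the Mangasarian–Fromovitz constraint qualification for all active constraints together. The upper bounds allow nonconvex data, deterministic constraints and unequal probabilities, with $k$ defined in (4) below. The lower bounds hold at global minima of linear problems with equal probabilities. We do not know whether logarithmic factors are necessary.

Our approach is to view the support of a multiplier as a covering of the descent directions by halfspaces. A minimal covering in general position bounds a simplex. We show that not many of these simplices meet few halfspaces, while a simplex that meets many has many neighbors under pivoting. This yields a fractional certificate of small mass, which we round at random. The proof borrows the sampling argument of Clarkson and Shor [15], a union bound in the manner of Karger's cut sampling [16], and the use of random subsets to avoid faults, as in [17].

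In Sect. 2, we introduce the covering problem and prove the lower bounds. Fractional certificates are constructed in Sect. 3. In Sect. 4, we derive the upper bounds and treat Benders cuts.

## 2 Problem Reformulation and Lower Bounds

We study the problem

$$
\begin{aligned}
\underset{x\in\mathbb R^n}{\text{minimize}}\quad & f(x)\\
\text{subject to}\quad & P(g(x,\xi)\le0)\ge1-\varepsilon,\\
& h_j(x)\le0,\quad j=1,\dots,J.
\end{aligned}\tag{1}
$$

The functions $f$, $g(\cdot,\xi)$ and $h_j$ are real-valued and continuously differentiable, $0\le\varepsilon<1$, and $\xi$ has scenarios $\xi_1,\dots,\xi_S$, not necessarily distinct, with probabilities $p_i>0$.

Fix a feasible point $\bar x$ and put $I_0:=\{i:g(\bar x,\xi_i)=0\}$ and $J_0:=\{j:h_j(\bar x)=0\}$. As in [1], let $\mathcal I(\bar x)$ consist of the inclusion-minimal sets $I$ with

$$
\{i:g(\bar x,\xi_i)<0\}\subset I\subset\{i:g(\bar x,\xi_i)\le0\},\qquad \sum_{i\in I}p_i\ge1-\varepsilon .
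$$

A *multiplier* is a pair $(\lambda,\mu)\ge0$ satisfying

$$
\nabla f(\bar x)+\sum_{i\in I_0}\lambda_i\nabla_xg(\bar x,\xi_i)+\sum_{j\in J_0}\mu_j\nabla h_j(\bar x)=0. \tag{2}
$$

It *serves* $I$ if $\lambda_i=0$ for all $i\in I_0\setminus I$. The point $\bar x$ is *stationary* if each $I\in\mathcal I(\bar x)$ is served by some multiplier. By [1, Theorem 2.1], a local minimum is stationary if the constraint functions are affine or if MFCQ holds, which means that some $\bar v$ satisfies

$$
\langle\nabla_xg(\bar x,\xi_i),\bar v\rangle>0\quad(i\in I_0),\qquad \langle\nabla h_j(\bar x),\bar v\rangle>0\quad(j\in J_0). \tag{3}
$$

**Definition 2.1** For a stationary point $\bar x$, let $M(\bar x)$ be the smallest number of multipliers that together serve all $I\in\mathcal I(\bar x)$.

We will bound this number in terms of

$$
k(\bar x):=\left\lfloor\frac{s(\bar x)}{p_{\min}}\right\rfloor,\qquad s(\bar x):=\varepsilon-P(g(\bar x,\xi)>0),\qquad p_{\min}:=\min_{i\in I_0}p_i, \tag{4}
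$$

with $k(\bar x):=0$ if $I_0=\emptyset$. For equal probabilities, $k(\bar x)$ is the number of further violations that the chance constraint permits. Clearly $M(\bar x)=1$ if $k(\bar x)=0$, if $\nabla f(\bar x)=0$, or if the active gradients are linearly independent.

### 2.1 Multipliers and Coverings by Halfspaces

Consider a nonempty convex set $V\subset\mathbb R^d$ with $d\ge1$, a finite set $N$, and affine functions $\ell_i$ with weights $\omega_i\ge1$ for $i\in N$. Fix a budget $\sigma\ge0$ and an integer $k\ge1$ with $\sigma<k+1$. We write

$$
\omega(A):=\sum_{i\in A}\omega_i,\qquad H(v):=\{i\in N:\ell_i(v)>0\}.
$$

A set $B\subset N$ is a *cover* if it meets $H(v)$ for every $v\in V$. A set $D\subset N$ is *droppable* if $\omega(D)\le\sigma$, which implies $|D|\le k$.

**Definition 2.2** These data form a *system in $\mathbb R^d$* if the complement of every droppable set is a cover, or equivalently, if $\omega(H(v))>\sigma$ for all $v\in V$. A *certificate* is a family of covers such that every droppable set is disjoint from one of them.

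**Lemma 2.1** *Let $\bar x$ be stationary with $k:=k(\bar x)\ge1$ and $c:=-\nabla f(\bar x)\ne0$, and let $n\ge2$. Denote by $a_i$, $i\in N:=I_0\sqcup J_0$, the gradients of the active constraints. There is a system in $\mathbb R^{n-1}$ with this $N$ and $k$ whose covers are the sets $B$ with $c\in\operatorname{cone}\{a_i:i\in B\}$, and whose smallest certificate has $M(\bar x)$ members.*

*Proof* Identify $V:=\{v:\langle c,v\rangle=1\}$ with $\mathbb R^{n-1}$ and set $\ell_i(v):=\langle a_i,v\rangle$. Give weight $p_i/p_{\min}$ to $i\in I_0$ and weight $k+1$ to each element of $J_0$, and put $\sigma:=s(\bar x)/p_{\min}$. The description of covers is Farkas' lemma, so covers are the sets containing the support of a multiplier. The maximal droppable sets are exactly the sets $I_0\setminus I$ with $I\in\mathcal I(\bar x)$. The assertions follow. □

By Helly's theorem for the convex sets $V\cap\{\ell_i\le0\}$, every cover contains a cover with at most $d+1$ elements. We call a system *reduced* if its weights lie in $[1,2)$ and $|N|\le(d+1)\binom{k+d+1}{d+1}$. The next lemma is a standard use of the theorem of Bollobás [6]: if $|B_j|\le r$, $|D_j|\le k$, and $B_j\cap D_l=\emptyset$ holds exactly when $j=l$, then there are at most $\binom{k+r}{r}$ pairs $(B_j,D_j)$.

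**Lemma 2.2** *Every system in $\mathbb R^d$ has a certificate with at most $\binom{k+d+1}{d+1}$ members. By repeating, reweighting and deleting functions, one can pass to a reduced system with the same $V$, $\sigma$ and $k$, every certificate of which yields a certificate of the original system of no greater size.*

*Proof* Take an inclusion-minimal certificate consisting of covers with at most $d+1$ elements. For each member, some droppable set avoids it and meets all other members. The theorem of Bollobás gives the first assertion.

For the second, replace each $i$ by $\lfloor\omega_i\rfloor$ copies of weight $\omega_i/\lfloor\omega_i\rfloor\in[1,2)$. Apply the first part to this system and delete all indices outside the union of the certificate obtained. What remains is a reduced system. If $D$ was droppable, then the remaining copies of its elements form a droppable set. Hence replacing copies by their originals turns certificates into certificates. □

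The two lemmas give $M(\bar x)\le\binom{k+n}{n}$.

**Remark 2.1** Any improvement of this bound must use the fact that $g$ is scalar. Consider the objective $-\langle c,x\rangle$ and the joint constraint
$$P(\langle\xi,x\rangle\le0,\ -\langle\xi,x\rangle\le0)\ge n/S$$
with $S=k+n$ equally likely scenarios. Assume that any $n$ of the vectors $c,\xi_1,\dots,\xi_S$ are linearly independent. At $\bar x=0$, every choice of $n$ retained scenarios admits a multiplier, and this multiplier must use all of them. Thus $\binom{k+n}{n}$ multipliers are needed.

### 2.2 Problems Requiring Many Multipliers

The lower bounds come from an arrangement with many simplicial cells.

**Example 2.1** Let $q\ge0$ be an integer with $2dq\le k$. In $V=\mathbb R^d$, consider the $2dq+d+1$ hyperplanes

$$
v_j=l\quad(j=1,\dots,d,\ l=0,\dots,q),\qquad \sum_{j=1}^d v_j=l+\tfrac12\quad(l=0,\dots,dq).
$$

For each hyperplane, take a defining affine function and its negative. Add $k-2dq$ constant functions equal to $1$. Let all weights be $1$ and let $\sigma=k$. A point on $d+1$ of the hyperplanes would have integer coordinates with a noninteger sum. Hence $|H(v)|\ge(2dq+1)+(k-2dq)=k+1$ for all $v$, and we have a system.

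For $\alpha\in\{0,\dots,q\}^d$, the simplex

$$
\Delta_\alpha:=\Big\{v:\ v_j\ge\alpha_j\ \ (j=1,\dots,d),\ \ \sum_j(v_j-\alpha_j)\le\tfrac12\Big\}
$$

is bounded by $d+1$ of the hyperplanes and is disjoint from the other $2dq$. The functions positive in its interior thus split into a set $B_\alpha$ of $d+1$ functions defining its facets and a set $D_\alpha$ of $k$ others. At the vertex opposite to the facet $b\in B_\alpha$, we have $H(v)=D_\alpha\cup\{b\}$. Therefore every cover avoiding $D_\alpha$ contains $B_\alpha$.

After its members are shrunk to at most $d+1$ elements, a certificate must include every $B_\alpha$. So it has at least $(q+1)^d$ members.

**Theorem 2.1** *For all $n\ge2$ and $k\ge1$, there is a linear problem (1) with equal probabilities and $J=0$, and a stationary global minimum $\bar x$ with $k(\bar x)=k$, such that*

$$
M(\bar x)\ge\left(\left\lfloor\frac{k}{2n-2}\right\rfloor+1\right)^{n-1}.
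$$

*For $n\ge3$, there is also such a problem that satisfies (3), with the lower bound replaced by $\left(\lfloor k/(2n-4)\rfloor+1\right)^{n-2}$.*

*Proof* Use Example 2.1 with $q=\lfloor k/(2d)\rfloor$. Write $\ell_i(v)=\langle a_i,(v,1)\rangle$ and $c:=(0,\dots,0,1)\in\mathbb R^{d+1}$. In both constructions, $g(x,\xi)=\langle\xi,x\rangle$, $p_i=1/S$, $\varepsilon=k/S$ and $\bar x=0$.

For the first assertion, take $d=n-1$, scenarios $a_i$ and $f(x)=-\langle c,x\rangle$. After any $k$ scenarios are dropped, $c$ lies in the cone of the remaining ones. Thus $\bar x$ is stationary and globally optimal, and the bound follows from the example.

For the second, take $d=n-2$. For every cover $B$, fix a representation $c=\sum_{i\in B}\lambda_i^Ba_i$ with $\lambda^B\ge0$. Choose $\eta>0$ with $\eta\sum_i\lambda_i^B\le1$ for all $B$. Let the scenarios be the vectors $(a_i,\eta)$ and $k+1$ copies of $(0,1)$, and let $f(x)=-\langle(c,1),x\rangle$. Then (3) holds with $\bar v=(0,1)$.

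After any $k$ scenarios are dropped, a cover and a copy of $(0,1)$ remain, and their cone contains $(c,1)$. Hence $\bar x$ is again stationary and globally optimal. Projecting away the last coordinate shows that the support of every multiplier contains a cover, so the example applies. □

With $k=2n-2$, the first construction has $6n-4$ scenarios and needs at least $2^{n-1}$ multipliers.

## 3 Fractional Certificates

For a droppable set $D$, define

$$
\tau(D):=\min\Big\{k+1,\ \min_{v\in V}|H(v)\setminus D|\Big\}\ge1. \tag{5}
$$

The inner minimum is the least number of indices that must be removed from $N\setminus D$ so that it ceases to be a cover. A *fractional certificate* is a nonnegative function $\pi$ on covers such that

$$
\sum_{B:\,B\cap D=\emptyset}\pi(B)\ge\tau(D)\qquad\text{for all droppable }D. \tag{6}
$$

Its *mass* is $\|\pi\|:=\sum_B\pi(B)$. We require $\tau(D)$ rather than $1$ in (6) because this permits rounding even though there are exponentially many sets $D$. Below, $C_d$ and $C_n$ denote constants that depend only on their subscript and may change between statements.

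**Lemma 3.1** *If a reduced system in $\mathbb R^d$ has a fractional certificate $\pi$, then it has a certificate with at most $C_d\|\pi\|\ln(k+1)$ members.*

*Proof* Put $m:=|N|$. We claim that at most $(m+1)^{2d+3t}$ droppable sets have $\tau(D)=t$. For $t=k+1$, this follows from $|D|\le k$. For $t\le k$, choose $v\in V$ with $|H(v)\setminus D|=t$. Since $\omega(D)\le\sigma<\omega(H(v))$, we have

$$
|D\setminus H(v)|\le\omega(D\setminus H(v))<\omega(H(v)\setminus D)<2t .
$$

Thus $D$ differs from $H(v)$ in fewer than $3t$ elements. An arrangement of at most $m$ hyperplanes in $\mathbb R^d$ has at most $(2m+1)^d\le(m+1)^{2d}$ faces, and $H$ is constant on each of them. This proves the claim.

Draw $T:=\lceil(2d+5)\|\pi\|\ln(m+1)\rceil$ covers independently from the distribution $\pi/\|\pi\|$. By (6), all of them meet a given droppable $D$ with probability at most $(m+1)^{-(2d+5)\tau(D)}$. They therefore fail to form a certificate with probability at most

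$$
\sum_{t\ge1}(m+1)^{2d+3t-(2d+5)t}\le\sum_{t\ge1}(m+1)^{-2t}<1 .
$$

Finally, $\|\pi\|\ge1$, and $\ln(m+1)\le C_d\ln(k+1)$ because the system is reduced. □

To construct $\pi$, put $r:=d+1$ and $c:=(0,\dots,0,1)\in\mathbb R^r$. Identify $\mathbb R^d$ with the hyperplane $\{v:\langle c,v\rangle=1\}$ and write $\ell_i(v)=\langle a_i,v\rangle$. We call a system *generic* if $V=\mathbb R^d$, its weights lie in $[1,2)$, and any $r$ or fewer of the vectors $c$ and $a_i$, $i\in N$, are linearly independent. Lemma A.1 in the Appendix reduces our task to such systems.

In a generic system, a *basis* is a set $B$ of $r$ indices with $c=\sum_{b\in B}\lambda_ba_b$ and all $\lambda_b>0$. By the theorems of Farkas and Carathéodory, a set is a cover if and only if it contains a basis. We write $B+i$ and $B-b$ for adding and removing one element.

For $|Q|=d$, let $z_Q\in V$ be the unique common zero of the functions $\ell_i$, $i\in Q$. A basis $B$ bounds the simplex with vertices $z_{B-b}$, $b\in B$, and $\ell_b(z_{B-b})=1/\lambda_b>0$. We define

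$$
U(B):=\bigcup_{b\in B}H(z_{B-b}),\qquad e(B):=\omega(U(B))-\sigma>0,
$$

and call $e(B)$ the *excess* of $B$. A *sample* is a random subset of $N$ containing each index independently with probability $\rho:=1/(2k)$. Note that $(1-\rho)^{2k}\ge1/4$.

**Lemma 3.2** *In a generic system, the bases of excess at most $k$ satisfy*

$$
\sum_{B:\,e(B)\le k}\frac1{e(B)}\le4(2k)^d(1+\ln k).
$$

*Proof* Choose $u\in\mathbb R^r$ outside every subspace spanned by $c$ and $d-1$ of the vectors $a_i$. Call a set $Q$ of $d$ indices *optimal* if

$$
u=\theta_Qc+\sum_{i\in Q}\nu_ia_i\qquad\text{with }\theta_Q\in\mathbb R\text{ and all }\nu_i>0 .
$$

Then $\theta_Q=\langle u,z_Q\rangle$. Every basis $B$ contains an optimal set. To see this, write $u=\sum_{b\in B}\gamma_ba_b$ and subtract $\theta c$ with $\theta=\min_b\gamma_b/\lambda_b$. One coefficient vanishes, and the others are positive by the choice of $u$.

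We count optimal sets by the argument of [7, 15]. If $Q\ne Q'$ are optimal and $\theta_Q\le\theta_{Q'}$, then

$$
\sum_{i\in Q}\nu_i\ell_i(z_{Q'})=\theta_{Q'}-\theta_Q\ge0 .
$$

The terms with $i\notin Q'$ are nonzero by genericity, so $Q$ meets $H(z_{Q'})$. Consequently, for a sample $R$, the events $\{Q\subset R,\ H(z_Q)\cap R=\emptyset\}$ with $Q$ optimal are pairwise disjoint. If $|H(z_Q)|\le2k$, the event has probability at least $\rho^d/4$. Hence at most $4(2k)^d$ optimal sets have $|H(z_Q)|\le2k$. Every basis with $e(B)\le k$ contains one of them, because $|U(B)|\le\sigma+k<2k+1$.

Now fix $Q$ and let $Q+b_1,\dots,Q+b_j$ be distinct bases. We claim that one of them has excess greater than $j$. Fix $i\in Q$ and put $z_l:=z_{Q-i+b_l}$. These points lie on the line where the functions in $Q-i$ vanish, and on the half-line from $z_Q$ where $\ell_i>0$. Number them so that $z_j$ is farthest from $z_Q$. Each $\ell_{b_l}$ is positive at $z_Q$ and zero at $z_l$, hence nonpositive at $z_j$. Therefore $b_1,\dots,b_j\in H(z_Q)\setminus H(z_j)$, and

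$$
\omega(U(Q+b_j))\ge\omega(H(z_j))+j>\sigma+j .
$$

It follows that the $j$th smallest excess among the bases containing $Q$ is greater than $j$. Those with excess at most $k$ thus contribute at most $\sum_{j\le k}1/j\le1+\ln k$ to the sum. □

**Lemma 3.3** *Let $D$ be droppable in a generic system and put $t:=\lceil\tau(D)/(2r)\rceil$. There are pairwise disjoint bases $B_1,\dots,B_t$ and pairwise disjoint families $\mathcal F_1,\dots,\mathcal F_t$ of bases avoiding $D$ such that:*

1. *every $B\in\mathcal F_j$ satisfies $|B\cap B_j|\ge d$ and $e(B)\le e(B_j)$;*
2. *$|\mathcal F_j|\ge e(B_j)/(2r)$.*

*Proof* We start with the pivoting step of the simplex method. Let $B$ be a basis and $i\in U(B)\setminus B$. In the expansion $a_i=\sum_{b\in B}\gamma_ba_b$, we have $\gamma_b=\lambda_b\ell_i(z_{B-b})$, so some $\gamma_b$ is positive. With $\theta:=\min\{\lambda_b/\gamma_b:\gamma_b>0\}$, the representation

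$$
c=\theta a_i+\sum_{b\in B}(\lambda_b-\theta\gamma_b)a_b
$$

has nonnegative coefficients, one of which vanishes. By genericity, $B-b+i$ is a basis for some $b\in B$.

Suppose that $j\le t$ and that $B_1,\dots,B_{j-1}$ have been chosen. Their union $X$ has $r(j-1)<\tau(D)/2$ elements. Hence

$$
|H(v)\setminus(D\cup X)|>|X|\qquad\text{for all }v\in V. \tag{7}
$$

In particular, $N\setminus(D\cup X)$ is a cover. Let $B_j$ be a basis of maximal excess contained in it, and put $L:=U(B_j)\setminus(B_j\cup D\cup X)$. Let $\mathcal F_j$ consist of $B_j$ and of one basis $B_j-b+i$ for each $i\in L$.

These $|L|+1$ bases avoid $D\cup X$, so the first property follows from maximality. They all meet $B_j$, whereas the members of later families do not. Thus the families are disjoint.

Since $H(z_{B_j-b})\cap B_j=\{b\}$, applying (7) at this vertex gives $|X|\le|L|$. Using $\omega(D)\le\sigma$ and $r\ge2$, we obtain

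$$
e(B_j)\le\omega(U(B_j)\setminus D)\le2(|L|+|X|+r)\le2r(|L|+1),
$$

which is the second property. □

**Theorem 3.1** *Every system in $\mathbb R^d$ with weights in $[1,2)$ has a fractional certificate of mass at most $128(d+1)^3(2k)^d(5+4\ln k)$.*

*Proof* By Lemma A.1, we may assume that the system is generic. In each cover $A$, select a basis $\beta(A)$. Let $R_1,R_2$ be independent samples and put $R:=R_1\cup R_2$. On bases, define

$$
\pi_1(B):=\begin{cases}1/e(B)&\text{if }e(B)\le k,\\0&\text{otherwise,}\end{cases}
\qquad
\pi_2(B):=\rho^{-d}\,\mathbb P\big(R\text{ is a cover and }\beta(R)=B\big).
$$

Lemma 3.2 bounds $\|\pi_1\|$, and $\|\pi_2\|\le(2k)^d$. Hence $\pi:=128r^3(\pi_1+\pi_2)$ obeys the mass bound.

To verify (6), fix a droppable $D$ and apply Lemma 3.3. Let $t_1$ be the number of indices $j$ with $e(B_j)\le k$, and put $t_2:=t-t_1$. Each of these $t_1$ families has $\pi_1$-mass at least $|\mathcal F_j|/e(B_j)$. Therefore

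$$
\sum_{B\cap D=\emptyset}\pi_1(B)\ge\frac{t_1}{2r}. \tag{8}
$$

For each of the other $t_2$ indices, $|\mathcal F_j|>k/(2r)$. Some $d$-element set $Q_j\subset B_j$ is therefore contained in more than $k/(2r^2)$ members of $\mathcal F_j$. The sets $Q_j$ are disjoint, and $t_2\rho^d\le1$ because $t\le k+1\le2k$.

We use $1-\exp(-z)\ge z/2$ for $z\in[0,1]$. With probability at least $t_2\rho^d/2$, the sample $R_1$ contains some $Q_j$. Given such an $R_1$, the sample $R_2$ completes that set to a member of $\mathcal F_j$ with probability at least $1-\exp(-1/(4r^2))\ge1/(8r^2)$. Thus $R\setminus D$ is a cover with probability at least $t_2\rho^d/(16r^2)$.

The event $R\cap D=\emptyset$ is independent of $R\setminus D$ and has probability at least $(1-\rho)^{2k}\ge1/4$. When both events occur, $\beta(R)$ avoids $D$. Hence

$$
\sum_{B\cap D=\emptyset}\pi_2(B)\ge\frac{t_2}{64r^2}. \tag{9}
$$

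By (8) and (9), the bases avoiding $D$ have $\pi$-mass at least $2rt\ge\tau(D)$. □

Combining Lemma 2.2, Theorem 3.1 and Lemma 3.1 gives the following result.

**Corollary 3.1** *Every system in $\mathbb R^d$ has a certificate with at most $C_dk^d\ln^2(k+1)$ members.*

## 4 Upper Bounds for CCP

### 4.1 Number of Multipliers

We now prove the main result. Under MFCQ, we prescribe one element of the cover, which lowers the dimension, and then average over the prescribed element.

**Theorem 4.1** *Let $\bar x$ be a stationary point of (1) with $k:=k(\bar x)\ge1$.*

1. *If $n\ge2$, then $M(\bar x)\le C_nk^{n-1}\ln^2(k+1)$.*
2. *If $n\ge3$ and (3) holds, then $M(\bar x)\le C_nk^{n-2}\ln^2(k+1)$.*

*By Theorem 2.1, neither exponent of $k$ can be decreased.*

*Proof* We may assume that $c=-\nabla f(\bar x)\ne0$. The first part follows from Lemma 2.1 and Corollary 3.1.

For the second part, consider the system of Lemma 2.1. Since $c$ is a nonzero nonnegative combination of the $a_i$, condition (3) gives $\langle c,\bar v\rangle>0$. Put

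$$
\tilde a_i:=\frac{a_i}{\langle a_i,\bar v\rangle}-\frac{c}{\langle c,\bar v\rangle}\in\bar v^\perp .
$$

Then

$$
B\text{ is a cover}\iff0\in\operatorname{conv}\{\tilde a_i:i\in B\}. \tag{10}
$$

We first remove the set $Z:=\{i:\tilde a_i=0\}$, whose singletons are covers. If $\omega(Z)>\sigma$, then at most $k+1$ of these singletons form a certificate. Otherwise $|Z|\le k$, and $N\setminus Z$ with budget $\sigma-\omega(Z)$ is a system. Any of its certificates, together with the singletons of $Z$, is a certificate of the original system. We may thus assume that $Z=\emptyset$. By Lemma 2.2, we may also assume that the system is reduced. Relation (10) is preserved by both steps.

Choose $u\in\bar v^\perp$ orthogonal to no $\tilde a_i$, and split $N$ into two parts according to the sign of $\langle\tilde a_i,u\rangle$. By (10), neither part is a cover, so neither is droppable. Hence $\omega(N)>2\sigma$, and

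$$
\omega(N\setminus D)\ge\tfrac12\omega(N)\qquad\text{for all droppable }D. \tag{11}
$$

Fix $b\in N$ and identify $V_b:=\{u\in\bar v^\perp:\langle\tilde a_b,u\rangle=-1\}$ with $\mathbb R^{n-2}$. By (10) and strict separation, $B\cup\{b\}$ fails to be a cover if and only if some $u\in V_b$ satisfies $\langle\tilde a_i,u\rangle<0$ for all $i\in B$. As there are finitely many sets $B$, there is a $\delta>0$ for which this equivalence remains valid with the inequalities $\langle\tilde a_i,u\rangle+\delta\le0$.

Consider on $V_b$ the functions $\langle\tilde a_i,\cdot\rangle+\delta$, $i\in N$, with the same weights and budget. Their covers are exactly the sets $B$ for which $B\cup\{b\}$ is an original cover. In particular, every original cover is a cover of $V_b$. We have thus obtained a system in $\mathbb R^{n-2}$, and by the observation after (5), its function $\tau$ is at least the original one.

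Let $\pi_b$ be the fractional certificate of this system from Theorem 3.1. On the original covers, define

$$
\pi(A):=2\sum_{b\in N}\frac{\omega_b}{\omega(N)}\sum_{B:\,B\cup\{b\}=A}\pi_b(B).
$$

Then $\|\pi\|\le2\max_b\|\pi_b\|\le C_nk^{n-2}\ln(k+1)$. For a droppable $D$, inequality (11) gives

$$
\sum_{A\cap D=\emptyset}\pi(A)\ge2\sum_{b\notin D}\frac{\omega_b}{\omega(N)}\,\tau(D)\ge\tau(D).
$$

So $\pi$ is a fractional certificate, and Lemma 3.1 completes the proof. □

**Remark 4.1** The second alternative of [1, Assumption 2.1] imposes MFCQ separately for each $I\in\mathcal I(\bar x)$, and it is implied by (3). For equal probabilities and $|I_0|\ge k+n+1$, the two conditions are equivalent. Indeed, if (3) fails, then at most $n+1$ active gradients are already positively linearly dependent, and any $n+1$ active scenarios lie in a common $I\in\mathcal I(\bar x)$. In this setting, the two alternatives of that assumption therefore lead to the different exponents $n-1$ and $n-2$.

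### 4.2 Number of Benders Cuts

Let $f$ and $h_j$ be convex, let $g$ be affine in $x$, and let the optimal value $f^*$ of (1) be finite. In the mixed-integer reformulation, $y\in\{0,1\}^S$ satisfies $p^\top y\ge1-\varepsilon$, and $y_i=1$ enforces scenario $i$. Suppose that enforcing the scenarios in $B$, together with the deterministic constraints, implies $f(x)\ge f^*$. Then any solution with a value below $f^*$ would have to satisfy the combinatorial Benders cut [13]

$$
\sum_{i\in B}y_i\le|B|-1 .
$$

A family of such cuts *proves optimality* if no binary $y$ with $p^\top y\ge1-\varepsilon$ satisfies all of them.

**Theorem 4.2** *Under these assumptions, let $k:=\lfloor\varepsilon/\min_ip_i\rfloor\ge1$. Then at most $C_nk^n\ln^2(k+1)$ cuts suffice to prove optimality. For every $k\ge n+1$, some linear problem with equal probabilities needs at least $\big((k-n)/(2n)\big)^n$ cuts.*

*Proof* Put $V:=\{x:f(x)<f^*,\ h_j(x)\le0\text{ for all }j\}$. If $V=\emptyset$, the cut with $B=\emptyset$ suffices. Otherwise, the functions $g(\cdot,\xi_i)$ with weights $p_i/\min_lp_l$ and budget $\varepsilon/\min_lp_l$ form a system in $\mathbb R^n$. Its covers correspond to cuts and its certificates to proofs of optimality. Corollary 3.1 gives the upper bound.

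For the lower bound, take the functions of Example 2.1 with $d=n$ and $q=\lfloor(k-n-1)/(2n)\rfloor$ as the random constraints, but replace each constant function by $q+1-x_1$. Put $f(x)=x_1$ and $\varepsilon=k/S$. Points with $x_1<q+1$ violate at least $k+1$ scenarios, and all other points violate at most $2nq+n+1\le k$. Hence $f^*=q+1$, and $V=\{x:x_1<q+1\}$ contains all simplices $\Delta_\alpha$. The argument of the example shows that $(q+1)^n\ge((k-n)/(2n))^n$ cuts are needed. □

## 5 Conclusions

For an individual chance constraint in fixed dimension, we have determined up to a factor $\ln^2(k+1)$ the worst-case number of multipliers required by the optimality conditions of [1]. The exponent of $k$ is $n-1$ for $n\ge2$, and it drops to $n-2$ under MFCQ for $n\ge3$. For convex problems with an affine random constraint, the number of combinatorial Benders cuts has exponent $n$. These results concern the existence of small certificates. It remains open whether the logarithmic factors can be removed and whether a practical cut selection rule attains these sizes.

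## Appendix

**Lemma A.1** *For every system with weights in $[1,2)$, there is a generic system with the same $d$, $\sigma$ and $k$, each fractional certificate of which yields a fractional certificate of the original system with the same mass.*

*Proof* For each $B\subset N$ that is not a cover, choose $v_B\in V$ with $\ell_i(v_B)\le0$ for all $i\in B$. The convex hull $V_0\subset V$ of these points is a nonempty polytope. Write it as $\{v:\psi_j(v)\le0\text{ for all }j\}$ with finitely many affine functions $\psi_j$. Add to the system $k+1$ copies of each $\psi_j$, with weight $1$, and denote the set of new indices by $A$.

If $B$ is an original cover, then $\max\{\max_{i\in B}\ell_i,\max_j\psi_j\}$ is positive on $\mathbb R^d$. It grows at least linearly because $V_0$ is bounded. Hence it is at least $\gamma(1+\|v\|)$, with one $\gamma>0$ for all covers. Subtract $\gamma/2$ from every function indexed by $N\cup A$, and then perturb their coefficients to achieve the linear independence required of a generic system. For a sufficiently small perturbation, the following hold:

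1. An original cover together with any one copy of each $\psi_j$ is a cover of $\mathbb R^d$.
2. If $B\subset N$ is not an original cover, then all functions in $B\cup A$ are negative at $v_B$.

Let $H'(v)$ be the set of perturbed functions that are positive at $v\in\mathbb R^d$. Its complement is not a cover. By the first property, $H'(v)$ contains either all $k+1$ copies of some $\psi_j$ or a set $H(u)$ with $u\in V$. In both cases $\omega(H'(v))>\sigma$, and $|H'(v)\setminus D|\ge\tau(D)$ for every droppable $D\subset N$. The new data thus form a generic system whose function $\tau$ is at least the original one on droppable subsets of $N$.

By the second property, $B'\cap N$ is an original cover whenever $B'$ is a new cover. Moving the mass of each $B'$ to $B'\cap N$ therefore preserves the total mass and gives (6) for the original system. □
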